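\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,bbm}
\usepackage{braket}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{palatino}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand*{\cN}{\mathcal{N}}
\newcommand*{\cR}{\mathcal{R}}
\newcommand*{\cP}{\mathcal{P}}
\newcommand*{\cW}{\mathcal{W}}
\newcommand*{\sD}{\mathsf{D}}
\newcommand*{\SM}{S_{\mathrm{M}}}
\newcommand*{\eye}{{\mathbbm{1}}}
\newcommand*{\ii}{\mathrm{i}}
\newcommand{\ketbra}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\tr}{\mathrm{Tr}\,}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{On the best remainder term in quantum recoverability}
\author{Claude}
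\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conditional mutual information of a tripartite state is known to dominate the measured relative entropy $\SM$ between that state and a state recovered by a completely positive and trace preserving (cptp) map on the conditioning system. We prove that this remainder is the best one among all divergences that are monotone under cptp maps, lower semicontinuous, and quasi-convex in the second argument. Such a divergence can replace $\SM$ in all finite dimensions if and only if it never exceeds $\SM$, even when the recovery map may depend on the whole state. Among those that are also additive and normalized, the Fawzi--Renner fidelity remainder is the best. For the monotonicity of relative entropy, the best remainder in the same class is the fidelity remainder for a single rotated Petz map, $\SM$ for universal linear recovery, and the relative entropy itself for universal nonlinear recovery.
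\end{abstract}

\section{Introduction}

All Hilbert spaces in this paper are finite dimensional, and logarithms are natural. For density matrices $\rho$ and $\sigma$, let $S(\rho\|\sigma) \equiv \tr \rho(\log\rho-\log\sigma)$ if $\supp(\rho)\subseteq\supp(\sigma)$, and $S(\rho\|\sigma)\equiv\infty$ otherwise. We use the same symbol for probability vectors. Two smaller quantities are
\begin{equation}
S_{\frac12}(\rho\|\sigma) \equiv -2\log \|\sqrt{\rho}\sqrt{\sigma}\|_1, \qquad
\SM(\rho\|\sigma) \equiv \sup_{\mathcal M} S[\mathcal M(\rho)\|\mathcal M(\sigma)],
\end{equation}
where $\mathcal M$ runs over measurements and $\mathcal M(\rho)$ is the distribution of the outcome. They satisfy $S_{\frac12}\leqslant \SM\leqslant S$.

For a cptp map $\cN$ and $\supp(\rho)\subseteq\supp(\sigma)$, the loss
\begin{equation}
\Delta(\rho,\sigma,\cN) \equiv S(\rho\|\sigma)-S[\cN(\rho)\|\cN(\sigma)]
\end{equation}
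is nonnegative. Its best known instance is the conditional mutual information $I(A:C|B) = I(A:BC)-I(A:B)$ of a state $\rho^{ABC}$. Much work has gone into lower bounds of the form
\begin{equation}
\label{eq:form}
I(A:C|B) \geqslant \sD\big[\rho^{ABC}\,\big\|\,\cR^{B\to BC}(\rho^{AB})\big],
\end{equation}
where $\cR$ is some cptp map and $\sD$ measures how far apart two states are.

Fawzi and Renner \cite{FR} proved \eqref{eq:form} for $\sD=S_{\frac12}$, and Brand\~ao, Harrow, Oppenheim and Strelchuk \cite{BHOS} proved it for $\sD=\SM$. Both bounds were extended to $\Delta$, eventually with explicit recovery maps \cite{Wilde,STH,JRSWW,SBT}. The choice $\sD=S$ was proposed in Refs.~\cite{LW,BHOS} and refuted numerically by Fawzi and Fawzi \cite{FF} (see also Ref.~\cite{Hirche}). More recently, Yang \cite{Yang} gave an integral formula for the gap in the measured bound. Rubboli, Arqand and Wilde \cite{RAW} obtained an averaged bound in terms of Keyl's rate function, which is not monotone under cptp maps. These results do not say whether some monotone $\sD$ other than $S$ could improve on $\SM$.

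Nonlinear maps do better. Consider Ruskai's map \cite{Ruskai}, in the form given to it by Sharma \cite{Sharma} for $\supp(\tau)\subseteq\supp(\sigma)$:
\begin{equation}
\label{eq:ruskai}
\widetilde{\cR}_{\sigma,\cN}(\tau) \equiv \Pi_\tau\cdot\exp\Big(\Pi_\tau\cdot\big\{\log\sigma+\cN^\dag[\log\cN(\tau)-\log\cN(\sigma)]\big\}\Big).
\end{equation}
Here $U\cdot W\equiv UWU^\dag$, $\Pi_\tau$ projects on the support of $\tau$, and logarithms are taken on supports. One has $\Delta(\rho,\sigma,\cN)=S[\rho\|\widetilde{\cR}_{\sigma,\cN}(\rho)]$, and this is a useful remainder because of the trace inequality
\begin{equation}
\label{eq:trace}
\tr\widetilde{\cR}_{\sigma,\cN}(\tau)\leqslant\tr\tau,
\end{equation}
due to Datta and Wilde \cite{DW} for strictly positive matrices and to Sharma \cite{Sharma} in general. Sharma remarks that a cptp recovery map is wanted for physical reasons, but need not give the best bound. We ask what the best bound is once a cptp map is insisted upon.

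Our answers concern \emph{divergences}, by which we mean lower semicontinuous functions of two states that are monotone under cptp maps. All bounds are required to hold in every finite dimension.
\begin{itemize}
\item A divergence that is quasi-convex in its second argument satisfies \eqref{eq:form} if and only if $\sD\leqslant\SM$. More generally, every bound on such a recovery error by a nondecreasing, right-continuous function of $I(A:C|B)$ follows from the measured bound (Theorem~\ref{thm:main}).
\item Among these divergences, the best remainder for $\Delta$ is $S_{\frac12}$ for a single rotated Petz map, $\SM$ for linear recovery, and $S$ for nonlinear recovery. In the last two cases the recovery map depends only on $\sigma$ and $\cN$ and restores $\sigma$ (Theorem~\ref{thm:three}).
\item Among all divergences that extend the classical relative entropy, only $\SM$ satisfies \eqref{eq:form}. Among the quasi-convex, additive and normalized ones, $S_{\frac12}$ is the largest that does. No positive multiple of $S$ satisfies \eqref{eq:form} (Section~\ref{sec:discuss}).
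\end{itemize}

Besides \eqref{eq:trace} and the case $\sD=\SM$ of \eqref{eq:form}, we use three published results. The rotated Petz maps are
\begin{equation}
\cP_t(Y)\equiv\sigma^{\frac{1+\ii t}{2}}\cdot\cN^\dag\big[\cN(\sigma)^{-\frac{1+\ii t}{2}}\cdot Y\big],\qquad t\in\mathbb R,
\end{equation}
completed to cptp maps in a fixed way outside the support of $\cN(\sigma)$. They send $\cN(\sigma)$ to $\sigma$. With the probability density $\beta_0(t)\equiv\frac{\pi}{2}(\cosh\pi t+1)^{-1}$, Junge, Renner, Sutter, Wilde and Winter \cite{JRSWW} and Sutter, Berta and Tomamichel \cite{SBT} proved, respectively,
\begin{align}
\label{eq:jrsww}
\Delta(\rho,\sigma,\cN)&\geqslant\int \beta_0(t)\, S_{\frac12}\big[\rho\,\big\|\,\cP_t\circ\cN(\rho)\big]\,dt,\\
\label{eq:sbt}
\Delta(\rho,\sigma,\cN)&\geqslant \SM\Big[\rho\,\Big\|\int\beta_0(t)\,\cP_t\circ\cN(\rho)\,dt\Big].
\end{align}
The third is the variational formula \cite{BFT}
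\begin{equation}
\label{eq:var}
\SM(\rho\|\tau)=\sup_{X>0}\big\{\tr\rho\log X+1-\tr\tau X\big\}.
\end{equation}

\section{Main result}

We first fix the class of remainder terms and then determine its best member. The auxiliary lemmas are collected in Appendix~\ref{sec:lemmata}.

For a unit vector $\ket{f}$ we write $f\equiv\ketbra{f}$. The \emph{diagonal} of a density matrix $\tau$ on $\mathbb C^d$ is the probability vector $(\bra{j}\tau\ket{j})_{j=1}^d$, and $\diag(q)$ is the diagonal matrix with diagonal $q$. Throughout, $g:[0,\infty]\to[0,\infty]$ is nondecreasing and right-continuous with $g(\infty)=\infty$. The main case is $g(x)=x$.

\begin{definition}
A \emph{divergence} assigns a value $\sD(\rho\|\tau)\in[0,\infty]$ to every pair of density matrices of equal size. It is required to be jointly lower semicontinuous in each dimension and to satisfy
\begin{equation}
\sD[\Lambda(\rho)\|\Lambda(\tau)]\leqslant\sD(\rho\|\tau)\quad\text{for every cptp map }\Lambda.
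\end{equation}
It is \emph{quasi-convex} if $\{\tau:\sD(\rho\|\tau)\leqslant r\}$ is convex for all $\rho$ and $r$.
\end{definition}

Examples of quasi-convex divergences are $S$, $\SM$, the trace and Bures distances, the sandwiched R\'enyi relative entropies $S_\alpha$ for $\alpha\geqslant\frac12$, and the Petz--R\'enyi relative entropies for $0<\alpha\leqslant2$ (see Ref.~\cite{Tom}). We assume neither additivity nor any particular value on commuting states.

\begin{theorem}[Best remainder for the conditional mutual information]
\label{thm:main}
For a quasi-convex divergence $\sD$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\sD(\rho\|\tau)\leqslant g[\SM(\rho\|\tau)]$ for all density matrices $\rho$ and $\tau$.
\item[(b)] For every state $\omega^{ABC}$ there is a cptp map $\cR^{B\to BC}$ such that
\[
\sD[\omega^{ABC}\|\cR(\omega^{AB})]\leqslant g[I(A:C|B)_\omega].
\]
\item[(c)] For every state $\omega^{ABC}$ whose marginal $\omega^{AB}$ is diagonal in a product of bases of $A$ and $B$,
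\[
\inf_{\cR}\sD[\omega^{ABC}\|\cR(\omega^{AB})]\leqslant g[I(A:C|B)_\omega],
\]
where $\cR^{B\to BC}$ runs over all positive and trace preserving linear maps.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (a) implies (b) because \eqref{eq:form} holds for $\SM$, and (b) clearly implies (c). Note that $\cR(\omega^{AB})$ in (c) is a state because $\omega^{AB}$ is diagonal.

Assume (c). Let $\rho$ be a density matrix on $\mathbb C^d$ whose diagonal $p$ has positive rational entries, and let $q$ be a strictly positive probability vector. By Lemma~\ref{lem:sep}, it is enough to show that
\begin{equation}
\label{eq:match}
\text{some density matrix $\tau$ with diagonal $q$ satisfies }\ \sD(\rho\|\tau)\leqslant g[S(p\|q)].
\end{equation}
We may assume that the right-hand side is finite. We shall build a tripartite state with $I(A:C|B)\leqslant S(p\|q)$, together with a cptp map. This map sends the state close to $\rho$, and it sends \emph{every} recovered state to a matrix whose diagonal is close to $q$.

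Lemma~\ref{lem:lift} provides, on some $\mathbb C^n$, a density matrix $\sigma>0$, an orthonormal basis $\{\ket{f_k}\}_{k\in\mathbb Z_n}$, a projective measurement $\{P_j\}_{j=1}^d$, and cptp maps $\Gamma_k$ from $\mathbb C^n$ to $\mathbb C^d$, such that for all $j$ and $k$,
\begin{gather}
\label{eq:lift1}
\tr\sigma f_k=\frac1n,\qquad \tr\sigma P_j=q_j,\qquad S(f_k\|\sigma)=\log n+S(p\|q),\\
\label{eq:lift2}
\Gamma_k(f_k)=\rho,\qquad \Gamma_k^\dag(\ketbra{j})=P_j.
\end{gather}

\medskip
\noindent\emph{The state.} Take $m\geqslant2$ sites, each a copy of $\mathbb C^n$. For $1\leqslant s\leqslant m$ and $k\in\mathbb Z_n$, let
\begin{equation}
\eta_{s,k}\equiv\sigma^{\otimes(s-1)}\otimes f_k\otimes\sigma^{\otimes(m-s)}.
\end{equation}
Let $V$ be the isometry from the $m$ sites to $BC$ given by $V\ket{f_{b_1}}\cdots\ket{f_{b_m}}\equiv\ket{b}^B\ket{b}^C$ for $b\in\mathbb Z_n^m$. Define
\begin{equation}
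\omega_m^{ABC}\equiv\frac{1}{mn}\sum_{s,k}\ketbra{s,k}^A\otimes V\cdot\eta_{s,k}.
\end{equation}
The first equality in \eqref{eq:lift1} gives
\begin{equation}
\label{eq:marginal}
\omega_m^{AB}=\frac{1}{m\,n^m}\sum_{s,b}\ketbra{s,b_s}^A\otimes\ketbra{b}^B.
\end{equation}
This marginal is diagonal, and $I(A:B)=m\log n-(m-1)\log n=\log n$. If $\bar\eta$ is the average of the $\eta_{s,k}$, then
\begin{equation}
I(A:BC)=\frac{1}{mn}\sum_{s,k}S(\eta_{s,k}\|\sigma^{\otimes m})-S(\bar\eta\|\sigma^{\otimes m})\leqslant\log n+S(p\|q),
\end{equation}
where the inequality uses $S(\eta_{s,k}\|\sigma^{\otimes m})=S(f_k\|\sigma)$ and \eqref{eq:lift1}. Hence, for every $m$,
\begin{equation}
\label{eq:cmi}
I(A:C|B)_{\omega_m}\leqslant S(p\|q).
\end{equation}

\medskip
\noindent\emph{The map.} Let $\delta\equiv[d/(m-1)]^{1/4}$, and for a probability vector $\nu$ let
\begin{equation}
\chi(\nu)\equiv\max\{0,\,1-\|\nu-q\|_1/\delta\}.
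\end{equation}
Fix a cptp map $\cW$ from $BC$ to the $m$ sites with $\cW(V\cdot Y)=Y$ for all $Y$. The cptp map $\Lambda_m$ from $ABC$ to $\mathbb C^d$ consists of the following steps.
\begin{enumerate}
\item Measure $A$ to obtain $(s,k)$, and apply $\cW$ to $BC$.
\item Measure $\{P_j\}$ at each site other than $s$. Let $\nu_s$ be the empirical distribution of the $m-1$ outcomes.
\item With probability $\chi(\nu_s)$, apply $\Gamma_k$ to site $s$ and output the result. Otherwise output $\diag(q)$.
\end{enumerate}

Suppose the input is $\omega_m^{ABC}$. The outcomes in the second step are independent with distribution $q$, and site $s$ remains in the state $f_k$. Bounding each coordinate by its standard deviation and using the Cauchy--Schwarz inequality, we get
\begin{equation}
\mathbb E\,\|\nu_s-q\|_1\leqslant\sum_j\sqrt{\frac{q_j}{m-1}}\leqslant\sqrt{\frac{d}{m-1}}=\delta^2.
\end{equation}
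So $\mathbb E[1-\chi(\nu_s)]\leqslant\delta$. Since $\Gamma_k(f_k)=\rho$,
\begin{equation}
\label{eq:true}
\|\Lambda_m(\omega_m^{ABC})-\rho\|_1\leqslant2\delta.
\end{equation}

Suppose now that the input is $\cR(\omega_m^{AB})$ for an arbitrary positive and trace preserving $\cR$, and let $q'$ be the diagonal of the output. By \eqref{eq:lift2}, applying $\Gamma_k$ and then measuring in the basis $\{\ket j\}$ is the same as measuring $\{P_j\}$, whatever the value of $k$. We may therefore discard $k$ when computing $q'$. By \eqref{eq:marginal}, what is left after the first step is the product state
\begin{equation}
\Big(\frac1m\sum_s\ketbra{s}\Big)\otimes\cW\circ\cR(\eye^B/n^m).
\end{equation}
Thus $q'$ is the output distribution of the following experiment. Measure $\{P_j\}$ at all $m$ sites to get $J=(J_1,\dots,J_m)$, and choose $s$ uniformly and independently of $J$. Report $J_s$ with probability $\chi(\nu_s)$, and a fresh sample from $q$ otherwise.

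Let $e_j$ be the point mass at $j$, and let $\nu\equiv\frac1m\sum_se_{J_s}$. Given $J$, the reported value has distribution $q'_J$, where
\begin{equation}
\label{eq:split}
q'_J-q=\frac1m\sum_s\chi(\nu_s)(e_{J_s}-q)
=\chi(\nu)(\nu-q)+\frac1m\sum_s[\chi(\nu_s)-\chi(\nu)](e_{J_s}-q).
\end{equation}
The first term on the right has norm at most $\delta$, because $\chi(\nu)=0$ when $\|\nu-q\|_1\geqslant\delta$. For the second, $\nu-\nu_s=(e_{J_s}-\nu_s)/m$ gives $|\chi(\nu_s)-\chi(\nu)|\leqslant2/(m\delta)$. Averaging \eqref{eq:split} over $J$, we obtain
\begin{equation}
\label{eq:recovered}
\|q'-q\|_1\leqslant\delta+\frac{4}{m\delta}\qquad\text{for every }\cR.
\end{equation}

\medskip
\noindent\emph{The limit.} By (c) and \eqref{eq:cmi}, there is an $\cR_m$ with
\begin{equation}
\sD[\omega_m^{ABC}\|\cR_m(\omega_m^{AB})]\leqslant g[S(p\|q)]+\frac1m.
\end{equation}
By monotonicity, the same bound holds for the pair $\rho_m\equiv\Lambda_m(\omega_m^{ABC})$ and $\tau_m\equiv\Lambda_m\circ\cR_m(\omega_m^{AB})$. These are matrices of the fixed size $d$, so $\tau_m$ converges to some $\tau$ along a subsequence. The right-hand sides of \eqref{eq:true} and \eqref{eq:recovered} vanish as $m\to\infty$. Hence $\rho_m\to\rho$ and $\tau$ has diagonal $q$. Lower semicontinuity now gives \eqref{eq:match}.
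\end{proof}

We turn to $\Delta$ and compare linear with nonlinear recovery.

\begin{definition}
A \emph{universal recovery rule} assigns to every density matrix $\sigma$ and cptp map $\cN$ a map $\cR_{\sigma,\cN}$ from output density matrices to input density matrices, such that $\cR_{\sigma,\cN}[\cN(\sigma)]=\sigma$. The rule is \emph{linear} if each $\cR_{\sigma,\cN}$ is the restriction of a linear map.
\end{definition}

\begin{theorem}[Best remainders for the monotonicity of relative entropy]
\label{thm:three}
Let $\sD$ be a divergence. Each inequality for $\Delta$ below is to hold for all cptp maps $\cN$ and all density matrices with $\supp(\rho)\subseteq\supp(\sigma)$.
\begin{enumerate}
\item[(i)] $\Delta(\rho,\sigma,\cN)\geqslant\inf_t\sD[\rho\|\cP_t\circ\cN(\rho)]$ holds if and only if $\sD\leqslant S_{\frac12}$.
\item[(ii)] For quasi-convex $\sD$, some linear universal recovery rule satisfies
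\begin{equation}
\label{eq:universal}
\Delta(\rho,\sigma,\cN)\geqslant\sD[\rho\|\cR_{\sigma,\cN}\circ\cN(\rho)]
\end{equation}
if and only if $\sD\leqslant\SM$. The rule can then be chosen cptp.
\item[(iii)] Some universal recovery rule, not necessarily linear, satisfies \eqref{eq:universal} if and only if $\sD\leqslant S$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i) and (ii) we use the measurement
\begin{equation}
\label{eq:fourier}
\cN_n(Y)\equiv\sum_{k\in\mathbb Z_n}(\tr Yf_k)\ketbra{k},\qquad
\ket{f_k}\equiv\frac{1}{\sqrt n}\sum_{l\in\mathbb Z_n}e^{2\pi\ii kl/n}\ket{l}.
\end{equation}
If $\sigma=\diag(w)>0$, then $\cN_n(\sigma)=\eye/n$, and a direct computation gives
\begin{equation}
\label{eq:orbit}
\Delta(f_k,\sigma,\cN_n)=-\frac1n\sum_l\log(nw_l),\qquad
\cP_t\circ\cN_n(f_0)=\phi_t,\qquad\ket{\phi_t}\equiv\sum_lw_l^{\frac{1+\ii t}{2}}\ket l.
\end{equation}

(i) Sufficiency follows from \eqref{eq:jrsww}. For necessity, fix $r>0$ and take $w_0=1-e^{-r}$ and $w_l=e^{-r}/(n-1)$ for $l\neq0$. By \eqref{eq:orbit}, $\Delta(f_0,\sigma,\cN_n)\to r$ as $n\to\infty$. Moreover, $|\langle f_0|\phi_t\rangle|$ differs from $e^{-r/2}\sqrt{(n-1)/n}$ by at most $1/\sqrt n$, so $S_{\frac12}(f_0\|\phi_t)\to r$ uniformly in $t$. The lower semicontinuous function $h$ of Lemma~\ref{lem:pure} therefore satisfies $h(r)\leqslant r$ for $r>0$, and hence for $r=0$ too. The same lemma gives $\sD\leqslant S_{\frac12}$.

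(ii) Sufficiency, with a cptp rule, follows from \eqref{eq:sbt}. For necessity, take $\rho$, $q$, $\sigma$, $P_j$ and $\Gamma_k$ as in Lemma~\ref{lem:lift}, whose basis is the one in \eqref{eq:fourier}. Write $\cR\equiv\cR_{\sigma,\cN_n}$. By \eqref{eq:lift1}, $\Delta(f_k,\sigma,\cN_n)=S(p\|q)$. Applying \eqref{eq:universal} to $f_k$ and then using monotonicity under $\Gamma_k$, we get
\begin{equation}
\sD(\rho\|\tau_k)\leqslant S(p\|q),\qquad\tau_k\equiv\Gamma_k\circ\cR(\ketbra{k}).
\end{equation}
By quasi-convexity, the same bound holds for $\tau\equiv\frac1n\sum_k\tau_k$. By \eqref{eq:lift2} and linearity,
\begin{equation}
\bra j\tau\ket j=\tr P_j\,\cR(\eye/n)=\tr P_j\sigma=q_j.
\end{equation}
This is \eqref{eq:match} with $g(x)=x$, and Lemma~\ref{lem:sep} applies.

(iii) For necessity, let $\cN$ be the trace. Then \eqref{eq:universal} reads $S(\rho\|\sigma)\geqslant\sD(\rho\|\sigma)$. For sufficiency, let $\omega$ be an output state, and consider its preimages under $\cN$ among the states supported in $\supp(\sigma)$. If there are none, set $\cR_{\sigma,\cN}(\omega)\equiv\sigma$. Otherwise they form a convex set, so one of them, $\tau_\omega$, has a support containing the supports of all the others. We choose $\tau_{\cN(\sigma)}=\sigma$ and define
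\begin{equation}
\cR_{\sigma,\cN}(\omega)\equiv\widetilde{\cR}_{\sigma,\cN}(\tau_\omega)\big/\tr\widetilde{\cR}_{\sigma,\cN}(\tau_\omega).
\end{equation}
This map sends $\cN(\sigma)$ to $\sigma$. For $\omega=\cN(\rho)$ we have $\supp(\rho)\subseteq\supp(\tau_\omega)$, so \eqref{eq:ruskai} and \eqref{eq:trace} give
\[
\Delta(\rho,\sigma,\cN)=S[\rho\|\cR_{\sigma,\cN}(\omega)]-\log\tr\widetilde{\cR}_{\sigma,\cN}(\tau_\omega)\geqslant S[\rho\|\cR_{\sigma,\cN}(\omega)].\qedhere
\]
\end{proof}

\section{Discussion}
\label{sec:discuss}

Call a divergence a \emph{remainder} if
\begin{equation}
I(A:C|B)_\omega\geqslant\inf_{\cR\ \mathrm{cptp}}\sD[\omega^{ABC}\|\cR^{B\to BC}(\omega^{AB})]
\end{equation}
for all states $\omega^{ABC}$. For a quasi-convex divergence, Theorem~\ref{thm:main} replaces this question about all tripartite states and all channels by a comparison on pairs of states. We draw four consequences. The first needs no convexity.

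\begin{corollary}
Let $\sD$ be a divergence that agrees with $S$ on commuting pairs. Then $\sD$ is a remainder if and only if $\sD=\SM$.
\end{corollary}

\begin{proof}
We know that $\SM$ is a remainder. Let $\sD$ be a remainder. Monotonicity under measurements gives $\sD\geqslant\SM$. The proof of \eqref{eq:match} did not use quasi-convexity. By the first part of Lemma~\ref{lem:sep}, \eqref{eq:match} thus holds with $g(x)=x$ for all $\rho$ and $q$, in every basis.

Let $\rho,\tau>0$, and let $p,q$ be their diagonals in the basis provided by the last part of Lemma~\ref{lem:opt}. There is a $\tau'$ with diagonal $q$ such that
\[
\SM(\rho\|\tau')\leqslant\sD(\rho\|\tau')\leqslant S(p\|q)=\SM(\rho\|\tau).
\]
The uniqueness in Lemma~\ref{lem:opt} forces $\tau'=\tau$. Hence $\sD=\SM$ on strictly positive pairs. For an arbitrary pair, apply a depolarizing channel to both states and let its strength tend to zero. Monotonicity of $\SM$ and lower semicontinuity of $\sD$ give $\sD\leqslant\SM$.
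\end{proof}

One often wants a remainder that behaves well on many copies. Call $\sD$ \emph{additive} if $\sD(\rho\otimes\rho'\|\tau\otimes\tau')=\sD(\rho\|\tau)+\sD(\rho'\|\tau')$, and \emph{normalized} if $\sD[\diag(1,0)\|\diag(u,1-u)]=-\log u$ for $0<u\leqslant1$.

\begin{corollary}
\label{cor:additive}
A quasi-convex, additive and normalized divergence is a remainder if and only if $\sD\leqslant S_{\frac12}$.
\end{corollary}

The proof is in Appendix~\ref{sec:additive}. On pure pairs and for $\alpha<1$, the sandwiched entropy $S_\alpha$ equals $\frac{\alpha}{1-\alpha}S_{\frac12}$, and the Petz--R\'enyi entropy equals $\frac{1}{1-\alpha}S_{\frac12}$. Both families increase with $\alpha$. So $S_\alpha$ is not a remainder for any $\alpha>\frac12$, and the Petz--R\'enyi entropy is not a remainder for any $\alpha>0$. In particular, the bounds of order $\frac12<\alpha\leqslant1$ in Ref.~\cite{Sharma}, and Carlen and Lieb's bound in terms of $-2\log\tr\sqrt\rho\sqrt\tau$ \cite{CL}, hold for Ruskai's map but have no cptp counterpart.

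For the relative entropy, giving up a constant factor does not help.

\begin{corollary}
There is no $c>0$ for which $cS$ is a remainder.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} would give $cS\leqslant\SM$. For the qubit pairs of Lemma~\ref{lem:qubit} with $b$ fixed, $\SM(\psi\|\tau)=O(\theta)$ as $\theta\downarrow0$, while
\[
S(\psi\|\tau)\geqslant\big(1-|\langle\psi|\phi\rangle|^2\big)\log\frac1\lambda\geqslant\big[(a-1)^2+o(1)\big]\,\theta\log\frac1\theta.\qedhere
\]
\end{proof}

Ref.~\cite{SBT} reports numerical evidence that the exact form of $\beta_0$ matters in the trace inequality behind \eqref{eq:sbt}. In \eqref{eq:sbt} itself, it is forced.

\begin{corollary}
The only probability measure $\mu$ that can replace $\beta_0(t)\,dt$ in \eqref{eq:sbt} for all $\rho$, $\sigma$ and $\cN$ is $\beta_0(t)\,dt$.
\end{corollary}

\begin{proof}
Take $n=2$ in \eqref{eq:orbit}, so that $\Delta(f_0,\sigma,\cN_2)=S(p\|w)$ with $p=(\frac12,\frac12)$ the diagonal of $f_0$. The state $\int\phi_t\,d\mu(t)$ has diagonal $w$. By Lemma~\ref{lem:opt}, it is the same state for every admissible $\mu$. Its off-diagonal entry is $\sqrt{w_0w_1}\int(w_0/w_1)^{\ii t/2}d\mu(t)$. Varying $w$ determines the characteristic function of $\mu$.
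\end{proof}

\section{Conclusions and Acknowledgements}

Among quasi-convex divergences, the measured relative entropy bound on the conditional mutual information implies every other dimension independent bound of the form considered in Theorem~\ref{thm:main}. For universal recovery, requiring linearity lowers the best remainder from $S$ to $\SM$, and requiring complete positivity costs nothing more.

Our states have unbounded dimension, so we do not exclude better bounds that depend on the dimension or on spectra. For $\Delta$, we have not determined the best remainder when an arbitrary cptp recovery map may depend on $\rho$ and is required only to restore $\sigma$.

The question comes from Sharma's comparison of cptp and nonlinear recovery \cite{Sharma}. The sufficiency halves of our theorems rest on Refs.~\cite{BHOS,JRSWW,SBT,Sharma}; the new content is necessity. Hiding one system at a random position among copies of $\sigma$ is familiar from the convex-split method \cite{ADJ}. Recoverability after a measurement was studied in Ref.~\cite{BWW}. The axiomatic view of divergences, and the use of purifications to bound them, follow Ref.~\cite{GT}.

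\appendix

\section{Lemmata}
\label{sec:lemmata}

\begin{lemma}
\label{lem:lift}
Let $\rho$ be a density matrix on $\mathbb C^d$ with diagonal $p_j=n_j/n$, where the $n_j$ are positive integers. Let $q$ be a strictly positive probability vector, and let $\ket{f_k}$ be as in \eqref{eq:fourier}. Then there are a diagonal density matrix $\sigma>0$ on $\mathbb C^n$, a projective measurement $\{P_j\}$, and cptp maps $\Gamma_k$ satisfying \eqref{eq:lift1} and \eqref{eq:lift2}.
\end{lemma}

\begin{proof}
Partition $\mathbb Z_n$ into sets $L_j$ of size $n_j$. Let $P_j\equiv\sum_{l\in L_j}\ketbra l$ and $\sigma\equiv\sum_j(q_j/n_j)P_j$. Then $\tr\sigma P_j=q_j$. All diagonal entries of $f_k$ equal $1/n$, so $\tr\sigma f_k=1/n$ and
\[
S(f_k\|\sigma)=-\sum_j\frac{n_j}{n}\log\frac{q_j}{n_j}=\log n+S(p\|q).
\]

Since $n\geqslant d$, the state $\rho$ has a purification $\sum_j\sqrt{p_j}\ket j\ket{v_j}$ with unit vectors $\ket{v_j}\in\mathbb C^n$, not necessarily orthogonal. The vector $P_j\ket{f_0}$ has norm $\sqrt{p_j}$, so some unitary $U_j$ sends it to $\sqrt{p_j}\ket{v_j}$. Let $Z\equiv\sum_le^{2\pi\ii l/n}\ketbra l$. It commutes with each $P_j$, and $\ket{f_k}=Z^k\ket{f_0}$. Define
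\[
W_k\equiv\sum_j\ket j\otimes U_jP_jZ^{-k}.
\]
Then $W_k^\dag(\ketbra j\otimes\eye)W_k=P_j$, so $W_k$ is an isometry, and $W_k\ket{f_k}$ is the purification above. Let $\Gamma_k(Y)$ be the partial trace of $W_k\cdot Y$ over the second factor.
\end{proof}

\begin{lemma}
\label{lem:sep}
Let $\sD$ be a divergence for which \eqref{eq:match} holds whenever the diagonal $p$ of $\rho$ has positive rational entries and $q$ is strictly positive. Then \eqref{eq:match} holds for all $\rho$ and $q$, with diagonals taken in any orthonormal basis. If $\sD$ is also quasi-convex, then $\sD\leqslant g(\SM)$.
\end{lemma}

\begin{proof}
Monotonicity implies unitary invariance, so the basis is immaterial. Let $\rho$ and $q$ be arbitrary. We may assume $S(p\|q)<\infty$. Mix $\rho$ with $\eye/d$ and $q$ with the uniform distribution, using the same small weight. By joint convexity this does not increase $S(p\|q)$. Then add to the new $\rho$ a much smaller traceless diagonal matrix that makes its diagonal rational. This gives pairs $(\rho_\ell,q_\ell)\to(\rho,q)$ that are covered by the hypothesis and satisfy $\limsup_\ell S(p_\ell\|q_\ell)\leqslant S(p\|q)$. A limit point $\tau$ of the corresponding $\tau_\ell$ has diagonal $q$, and
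\[
\sD(\rho\|\tau)\leqslant\limsup_\ell g[S(p_\ell\|q_\ell)]\leqslant g[S(p\|q)].
\]
The first inequality uses lower semicontinuity, and the second uses that $g$ is nondecreasing and right-continuous.

For the second claim, fix $\rho$ and $\tau_0$ with $r\equiv g[\SM(\rho\|\tau_0)]<\infty$. The set $K\equiv\{\tau:\sD(\rho\|\tau)\leqslant r\}$ is compact and convex. Let $X$ be any Hermitian matrix, and let $p$ and $q$ be the diagonals of $\rho$ and $\tau_0$ in an eigenbasis of $X$. Since $S(p\|q)\leqslant\SM(\rho\|\tau_0)$, the first claim gives a $\tau\in K$ with diagonal $q$. For this $\tau$ we have $\tr X\tau=\tr X\tau_0$. So $K$ is nonempty and no hyperplane strictly separates $\tau_0$ from it. Therefore $\tau_0\in K$.
\end{proof}

\begin{lemma}
\label{lem:pure}
For a divergence $\sD$, there is a lower semicontinuous $h:[0,\infty)\to[0,\infty]$ such that $\sD(\rho\|\tau)\leqslant h[S_{\frac12}(\rho\|\tau)]$ whenever $S_{\frac12}(\rho\|\tau)<\infty$, with equality for pure pairs.
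\end{lemma}

\begin{proof}
Let $h(r)$ be the value of $\sD$ on the qubit pair
\begin{equation}
\label{eq:xi}
\ket0,\qquad\ket{\xi_r}\equiv e^{-r/2}\ket0+\sqrt{1-e^{-r}}\ket1.
\end{equation}
It inherits lower semicontinuity from $\sD$. Any pure pair with $S_{\frac12}=r$ is obtained from this one by an isometry, and can be mapped back to it by a cptp map. This proves the equality. By Uhlmann's theorem, every pair with $S_{\frac12}=r$ is the partial trace of such a pure pair, which proves the inequality.
\end{proof}

\begin{lemma}
\label{lem:opt}
Let $\rho$ be a density matrix with strictly positive diagonal $p$, let $q$ be a strictly positive probability vector, and let $x_j\equiv p_j/q_j$. Exactly one density matrix $\tau$ with diagonal $q$ satisfies $\SM(\rho\|\tau)\leqslant S(p\|q)$. It attains equality and is given by
\begin{equation}
\label{eq:taustar}
\bra j\tau\ket{j'}=\bra j\rho\ket{j'}\,\frac{\log x_j-\log x_{j'}}{x_j-x_{j'}},
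\end{equation}
where the fraction means $1/x_j$ if $x_j=x_{j'}$. Moreover, every pair of strictly positive density matrices is related by \eqref{eq:taustar} in some orthonormal basis.
\end{lemma}

\begin{proof}
The function of $X$ in \eqref{eq:var} is concave, and its gradient is $T(X)-\tau$, where
\[
T(X)\equiv\int_0^\infty(X+u\eye)^{-1}\rho\,(X+u\eye)^{-1}du\geqslant0.
\]
For $X=\diag(x)$, the entries of $T(X)$ are those in \eqref{eq:taustar}, so $T(X)$ is a density matrix with diagonal $q$. If $\tau$ has diagonal $q$, the function takes the value $S(p\|q)$ at this $X$. Hence $\SM(\rho\|\tau)\leqslant S(p\|q)$ if and only if $X$ is a maximizer, that is, if and only if $\tau=T(X)$.

If $\rho,\tau>0$, the function tends to $-\infty$ when an eigenvalue of $X$ tends to $0$ or $\infty$. So it has a maximizer $X>0$, and $\tau=T(X)$. In an eigenbasis of $X$, the diagonal of this equation shows that the eigenvalues of $X$ are $p_j/q_j$, and \eqref{eq:taustar} follows.
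\end{proof}

\begin{lemma}
\label{lem:qubit}
Fix $b>1$ and let $a\equiv\frac{b\log b}{b-1}>1$. For small $\theta>0$, there are a pure qubit state $\psi$ and a qubit state $\tau=(1-\lambda)\phi+\lambda(\eye-\phi)$, with $\phi$ pure, such that up to errors $O(\theta^2)$,
\begin{equation}
\SM(\psi\|\tau)=(b-1-\log b)\theta,\qquad\lambda=(b-a^2)\theta,\qquad1-|\langle\psi|\phi\rangle|^2=(a-1)^2\theta.
\end{equation}
\end{lemma}

\begin{proof}
Let $\ket\psi\equiv\sqrt{1-\theta}\ket0+\sqrt\theta\ket1$ and $q\equiv(1-b\theta,b\theta)$, and define $\tau$ by \eqref{eq:taustar}. Then $\SM(\psi\|\tau)=S(p\|q)$, which has the stated expansion. Since $x_0=1+O(\theta)$ and $x_1=1/b$, the off-diagonal entry of $\tau$ is $y=a\sqrt\theta+O(\theta^{3/2})$. Thus $\det\tau=(b-a^2)\theta+O(\theta^2)$, which gives the smaller eigenvalue $\lambda$. The eigenvector of the larger eigenvalue is $\ket\phi=\cos\gamma\ket0+\sin\gamma\ket1$ with $\tan2\gamma=2y/(1-2b\theta)$, so $\gamma=a\sqrt\theta+O(\theta^{3/2})$. The corresponding angle for $\ket\psi$ is $\sqrt\theta+O(\theta^{3/2})$, and the last expansion follows.
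\end{proof}

\section{Proof for additive divergences}
\label{sec:additive}

\begin{proof}[Proof of Corollary~\ref{cor:additive}]
If $\sD\leqslant S_{\frac12}$, then $\sD\leqslant\SM$ and $\sD$ is a remainder. Conversely, let $\sD$ be a remainder, so that $\sD\leqslant\SM$ by Theorem~\ref{thm:main}. The function $h$ of Lemma~\ref{lem:pure} is nonnegative and vanishes at $0$. By additivity, $h(r+r')=h(r)+h(r')$. Hence $h(r)=\kappa r$ for $r>0$, with some $\kappa\in[0,\infty]$. By Lemma~\ref{lem:pure}, it suffices to show that $\kappa\leqslant1$.

Take $N\equiv\lfloor1/\theta\rfloor$ copies of the pair in Lemma~\ref{lem:qubit}. We have
\[
\tau^{\otimes N}=(1-\lambda)^N\phi^{\otimes N}+E,\qquad0\leqslant E\leqslant\lambda\eye.
\]
As $\theta\downarrow0$,
\[
(1-\lambda)^N\to u\equiv e^{-(b-a^2)},\qquad r_\theta\equiv S_{\frac12}(\psi^{\otimes N}\|\phi^{\otimes N})\to r\equiv(a-1)^2.
\]
Let $\Pi$ project on the span of $\ket\psi^{\otimes N}$ and $\ket\phi^{\otimes N}$. Identify this span with $\mathbb C^2$ so that these vectors become $\ket0$ and $\ket{\xi_{r_\theta}}$ of \eqref{eq:xi}. Apply the cptp map $Y\mapsto(\Pi\cdot Y)\oplus\tr(\eye-\Pi)Y$, whose output space is $\mathbb C^3$. Since $\tr\Pi E\leqslant2\lambda\to0$, the images of $\psi^{\otimes N}$ and $\tau^{\otimes N}$ converge to
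\[
\ketbra0\oplus0\qquad\text{and}\qquad u\,\xi_r\oplus(1-u).
\]
A further cptp map sends the first summand $Y$ to $Y\otimes\diag(1,0)$ and the second summand to $\xi_r\otimes\diag(0,1)$. It turns this pair into $\ketbra0\otimes\diag(1,0)$ and $\xi_r\otimes\diag(u,1-u)$. By additivity and normalization, the divergence of the last pair is $\kappa r-\log u$. Therefore
\[
\kappa(a-1)^2+b-a^2\leqslant\liminf_{\theta\downarrow0}N\,\sD(\psi\|\tau)\leqslant\lim_{\theta\downarrow0}N\,\SM(\psi\|\tau)=b-1-\log b,
\]
where the first inequality uses monotonicity, lower semicontinuity and additivity. It follows that $\kappa\leqslant a^2/(a-1)^2$. As $b\to\infty$ we have $a\to\infty$, and so $\kappa\leqslant1$.
\end{proof}

\end{document}
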